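# Predictive Information Rate in Discrete-time Linear Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the predictive information rate (PIR) of linear processes with arbitrary square-summable two-sided filters and arbitrary i.i.d. innovations of finite variance and finite differential entropy. The spectral formula of Abdallah and Plumbley for Gaussian processes is a lower bound throughout this class. When finite, it is attained only by Gaussian or i.i.d. processes. For each spectrum and innovation law we find the exact supremum of the PIR. We then bound the excess over the Gaussian value on both sides by a series of one-dimensional entropies, with a constant independent of the filter and the law. This gives a necessary and sufficient condition for finite PIR with no smoothness assumption. We also show that the duality between the PIR and the multi-information rate characterises the Gaussian law.

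## I. Introduction

The *predictive information rate* of a stationary sequence $(X_t)_{t\in\mathbb Z}$, introduced by Abdallah and Plumbley [1], measures what the present value reveals about the future beyond what the past has already revealed. With $\overleftarrow X=(X_t)_{t<0}$ and $\overrightarrow X=(X_t)_{t>0}$, it is

$$b_\mu=I(X_0;\overrightarrow X\mid\overleftarrow X).$$

Its companions are the entropy rate, the multi-information rate and the erasure entropy rate:

$$h_\mu=H(X_0\mid\overleftarrow X),\qquad \rho_\mu=I(X_0;\overleftarrow X),\qquad r_\mu=H(X_0\mid\overleftarrow X,\overrightarrow X).$$

Here $H$ is differential entropy, in nats. If $H(X_0)$ and $h_\mu$ are finite, the chain rule gives $b_\mu=h_\mu-r_\mu$.

Write $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\,d\omega$. For a Gaussian AR($N$) process with prediction coefficients $\psi_k$ and spectral density $S$, Abdallah and Plumbley [2] showed that the PIR is $\frac12\log(1+\sum_k\psi_k^2)$, and that this equals

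$$b_{\rm G}(S)=\tfrac12\langle\log S\rangle+\tfrac12\log\langle1/S\rangle. \tag{1}$$

They observed that (1) is the multi-information rate of the Gaussian process with spectrum $1/S$, and conjectured that it extends to other Gaussian processes. For Gaussian processes with $\log S$ integrable, that extension follows from classical theory. The prediction and interpolation error variances are $e^{\langle\log S\rangle}$ and $\langle1/S\rangle^{-1}$ by the theorems of Szegő and Kolmogorov [3], and the resulting erasure entropy appears in Verdú and Weissman [4].

Here we remove the Gaussian assumption, together with finite order, causality and invertibility. The spectrum then no longer determines the PIR, or even whether it is finite. Section II gives an exact formula and sharp spectral bounds (Theorems 1 and 2). Section III gives closed forms for two non-Gaussian autoregressive families and settles the duality (Theorem 3). Section IV contains the principal result, a two-sided estimate that decides exactly when the PIR is finite (Theorem 4).

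## II. Linear processes

Throughout, $(U_k)_{k\in\mathbb Z}$ are independent copies of a variable $U$ with mean zero, variance one, density $f$ and $H(U)>-\infty$. A *linear process* is

$$X_t=\sum_{k\in\mathbb Z}c_kU_{t-k},\qquad c\in\ell^2(\mathbb Z;\mathbb R).$$

Its transfer function is $C(\omega)=\hat c(\omega)=\sum_kc_ke^{-ik\omega}$ and its spectral density is $S=|C|^2$. We always assume that $\log S$ is integrable, since otherwise $X_0$ is a function of its past and $b_\mu=0$. The $\ell^2$ norm is written $\|\cdot\|$.

The Fisher information of $U$ is $J=J(U)=4\int((\sqrt f)')^2$, with $J=\infty$ if $\sqrt f$ has no weak derivative in $L^2$. We put

$$\Lambda=H(U)+\tfrac12\log\frac{J}{2\pi e}\in[0,\infty].$$

A conditional entropy is the mean entropy of the conditional law, where a law without a density has entropy $-\infty$. Thus $H(T\mid Y)=H(T)-I(T;Y)$ whenever $H(T)$ is finite.

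We use the following standard facts. In them, $T$ and $T'$ have finite variance and $Z$ is an independent standard Gaussian variable.

**(F1)** Mutual information is lower semicontinuous under convergence in law, and continuous along increasing families of observations. Relative entropy is also lower semicontinuous, so $H$ is upper semicontinuous when laws and second moments converge [5].

**(F2)** If $T'$ is independent of $(T,Y)$, then $e^{2H(T+T'\mid Y)}\ge e^{2H(T\mid Y)}+e^{2H(T')}$. Without conditioning, and with both entropies on the right finite, equality requires $T$ and $T'$ to be Gaussian [6].

**(F3)** If $J(T)<\infty$, then $e^{2H(T)}J(T)\ge2\pi e$ and $H(T+\epsilon Z)\le H(T)+\frac12\epsilon^2J(T)$. If $J<\infty$, then $J(U_0-U_1)\le J/2$, with equality only for Gaussian $U$ [6].

**(F4)** $J$ is the supremum of $(\mathbb E\phi'(U))^2/\mathbb E\phi(U)^2$ over smooth compactly supported $\phi$ [7]. After centring and scaling, we obtain *test functions* $\phi$, bounded together with $\phi'$ and $\phi''$, for which $\mathbb E\phi(U)=0$, $\mathbb E\phi(U)^2=1$ and $\kappa=\mathbb E\phi'(U)>0$. The value $\kappa^2$ can be made to exceed any number below $J$.

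**(F5)** $I(T;Z+sT)=\frac12s^2\operatorname{Var}T+o(s^2)$ as $s\to0$ [8].

### A. Entropy rate

The effect of filtering on entropy goes back to Shannon [9]. See Kanter and Shepp, Slepian and Wyner [10] for moving averages, and [11] for a later treatment. We include a proof in the generality needed here.

Let $Y$ be a centred stationary process with an a.e. positive spectral density $S_Y$ and a finite entropy rate $h(Y)=\inf_nH(Y_{1:n})/n$. Let $G\in L^2(S_Y\,d\omega)$ satisfy $G(-\omega)=\overline{G(\omega)}$, and let $GY$ denote the filtered process. We claim that if $\log|G|$ is integrable, then

$$h(GY)\ge h(Y)+\langle\log|G|\rangle. \tag{2}$$

Note that $G\mapsto h(GY)$ is upper semicontinuous on $L^2(S_Y\,d\omega)$, because by (F1) it is an infimum of such functions.

First let $G=P$ be a trigonometric polynomial of degree $m$ without real zeros. Apply to $Y_{1:n}$ the circulant matrix with eigenvalues $P(2\pi j/n)$. The result agrees with $(PY)_{1:n}$ except in $2m$ boundary coordinates, whose variances stay bounded. Hence

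$$H(Y_{1:n})+\sum_{j=1}^n\log|P(2\pi j/n)|\le H\big((PY)_{m+1:n-m}\big)+O(1).$$

Dividing by $n$ and letting $n\to\infty$ gives (2). If $P$ has real zeros, multiply its $k$th coefficient by $\theta^k$ and let $\theta\uparrow1$, using Jensen's formula and semicontinuity.

For general $G$, choose trigonometric polynomials $P_n$ with real coefficients that converge to $G$ in $L^2(S_Y\,d\omega)$ and a.e. Fix $\beta>h(GY)-h(Y)$. By semicontinuity and the polynomial case, $\langle\log|P_n+s|\rangle\le\beta$ for all large $n$ and all real $s$ in a fixed neighbourhood of zero. Put

$$\ell_\epsilon(w)=\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}\log|w+s|\,ds,\qquad w\in\mathbb C.$$

This function is continuous and bounded below. Averaging over $s$ and applying Fatou's lemma therefore gives $\langle\ell_\epsilon(G)\rangle\le\beta$ for small $\epsilon$. For $w\ne0$, the difference $\ell_\epsilon(w)-\log|w|=\ell_1(w/\epsilon)-\log|w/\epsilon|$ is bounded below by an absolute constant and tends to zero with $\epsilon$. A second use of Fatou's lemma gives $\langle\log|G|\rangle\le\beta$, which proves (2).

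Applying (2) first to $(Y,G)=(U,C)$ and then to $(X,1/C)$, we obtain

$$h_\mu=H(U)+\tfrac12\langle\log S\rangle. \tag{3}$$

### B. Multi-information rate

Since $h_\mu$ and the variance of $X_0$ are finite, so is $H(X_0)$, and

$$\rho_\mu=H\Big(\sum_kc_kU_k\Big)-H(U)-\tfrac12\langle\log S\rangle<\infty. \tag{4}$$

In particular $b_\mu=h_\mu-r_\mu$, even if $r_\mu=-\infty$.

### C. Predictive information rate

Identify $v\in\ell^2$ with $v\cdot U=\sum_kv_kU_k$. Then $v$ is orthogonal to every $X_t$ with $t\ne0$ exactly when $c*v$ vanishes off zero, that is, when $C\hat v$ is constant.

If $1/S$ is not integrable, this forces $v=0$. In that case $X_0$ is a function of the other observations, and $b_\mu=\infty$.

Suppose now that $1/S$ is integrable. Define the inverse filter $a$ and its normalisation $\alpha$ by

$$\hat a=1/C,\qquad\|a\|^2=\langle1/S\rangle,\qquad\alpha=a/\|a\|.$$

The closed linear span of $(X_t)_{t\ne0}$ is $a^\perp$. So, up to null sets, these observations generate $\mathcal F_a=\sigma(v\cdot U:v\perp a)$. Since $(c*a)_0=1$, the variable $X_0-v\cdot U$ is $\mathcal F_a$-measurable whenever $v\cdot a=1$. Therefore

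$$r_\mu=r(a):=H(v\cdot U\mid\mathcal F_a)\qquad\text{for any }v\text{ with }v\cdot a=1.$$

Scaling gives $r(\alpha)=r(a)+\log\|a\|$, so (1) and (3) imply

$$b_\mu-b_{\rm G}(S)=H(U)-r(\alpha). \tag{5}$$

To evaluate $r(a)$, choose $j$ with $a_j\ne0$ and set

$$T=-U_j/a_j,\qquad W_k=U_k+a_kT\quad(k\ne j). \tag{6}$$

This extends the change of variables used in [2]. A vector orthogonal to every $W_k$ is a multiple of $a$, so the $W_k$ generate $\mathcal F_a$. Thus $r(a)=H(T\mid W)$. By (F1), this is the decreasing limit of $H(T\mid W_F)$ as the finite set $F$ increases to $\mathbb Z\setminus\{j\}$.

The joint density of $(T,W_F)$ at $(t,w)$ is $|a_j|\prod_{k\in F\cup\{j\}}f(w_k-a_kt)$, where $w_j=0$. Normalising in $t$ gives the conditional density, as in Pitman's treatment of a location parameter [12]. Evaluating it at the true value of $T$ yields the second expression below.

**Theorem 1.** *If $1/S$ is not integrable, then $b_\mu=\infty$. Otherwise, for any $j$ with $a_j\ne0$,*

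$$
\begin{aligned}
b_\mu&=\tfrac12\langle\log S\rangle+\log|a_j|+I\big(U_j;(U_k-a_kU_j/a_j)_{k\ne j}\big)\\
&=\tfrac12\langle\log S\rangle+H(U)-\lim_{n\to\infty}\mathbb E\log\int_{\mathbb R}\prod_{|k|\le n}\frac{f(U_k+ta_k)}{f(U_k)}\,dt.
\end{aligned}\tag{7}
$$

### D. Bounds in terms of the spectrum

We continue to assume that $1/S$ is integrable, and use (6) with $\alpha$ in place of $a$.

*Lower bound.* For finitely supported $\alpha$, the bound we seek is a case of the Zamir–Feder inequality [13]. We add one coordinate at a time, which also identifies the equality cases for infinite filters. Related inequalities for the variance of Pitman's estimator appear in [14].

Put $Q_F=\exp(2H(U)-2H(T\mid W_F))$, so that $Q_\emptyset=\alpha_j^2$. For $k\notin F\cup\{j\}$,

$$H(T\mid W_F)-H(T\mid W_F,W_k)=H(U_k+\alpha_kT\mid W_F)-H(U).$$

By (F2), it follows that

$$Q_{F\cup\{k\}}\ge Q_F\,(1+\alpha_k^2/Q_F)=Q_F+\alpha_k^2.$$

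Hence $\lim_FQ_F\ge\|\alpha\|^2=1$, and (5) is non-negative. If $U$ is not Gaussian and $\alpha_k\ne0$ for some $k\ne j$, add that index first. The first inequality is then strict, and its surplus persists through all later steps. If $\alpha$ has only one non-zero entry, then $r(\alpha)=H(U)$.

*Upper bound.* This is the argument behind Efroimovich's inequality [15]. Suppose $J<\infty$. The score of the conditional density of $T$ given $W_F$ is $-\sum_{k\in F\cup\{j\}}\alpha_k(f'/f)(U_k)$, and its mean square is at most $J$. Applying (F3) conditionally, followed by Jensen's inequality, gives $H(T\mid W_F)\ge\frac12\log(2\pi e/J)$. Thus (5) is at most $\Lambda$. For Gaussian $U$ we have $\Lambda=0$.

*Sharpness of the upper bound.* Now allow $J=\infty$, and consider a sequence of unit vectors $\alpha$ with $\|\alpha\|_\infty\to0$. We show that (5) tends to $\Lambda$. Similar limits are known for smooth parametric families [16]. The classical device of a one-step estimator lets us dispense with smoothness.

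Let $\xi=\alpha\cdot U$ and let $\phi$ be a test function. Each $U_k-\alpha_k\xi$ is $\mathcal F_\alpha$-measurable, and hence so is

$$\Phi=\sum_k\alpha_k\phi(U_k-\alpha_k\xi)=\sum_k\alpha_k\phi(U_k)-\xi\Theta,\qquad
\Theta=\sum_k\alpha_k^2\int_0^1\phi'(U_k-s\alpha_k\xi)\,ds.$$

These series converge in $L^2$. Moreover $|\Theta|\le\|\phi'\|_\infty$ and

$$\mathbb E|\Theta-\kappa|\le(\|\phi'\|_\infty+\|\phi''\|_\infty)\|\alpha\|_\infty\to0.$$

By Lindeberg's theorem, $\xi$ converges in law to $Z$. Since $\mathbb E\xi^2=1$, the variables $\xi^2$ are uniformly integrable. Therefore $\xi(\Theta-\kappa)\to0$ in $L^2$, and $\mathbb E(\xi+\Phi/\kappa)^2\to\kappa^{-2}$. The Gaussian maximum-entropy bound gives

$$r(\alpha)=H(\xi\mid\mathcal F_\alpha)\le H(\xi+\Phi/\kappa)\le\tfrac12\log(2\pi e/\kappa^2)+o(1).$$

Together with (F4) and the upper bound, this shows that (5) tends to $\Lambda$.

Such sequences exist for every fixed spectrum, because

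$$\sup_k\big|\langle g\,e^{-i\lambda\sin\omega}e^{ik\omega}\rangle\big|\to0\quad\text{as }\lambda\to\infty,\qquad g\in L^1. \tag{8}$$

For $g=1$, this follows from van der Corput's $O(\lambda^{-1/3})$ bound for Bessel functions, which is uniform in the order. It extends to trigonometric polynomials by linearity and to $L^1$ by approximation. So the real filters $C=\sqrt S\,e^{i\lambda\sin\omega}$ have $\|\alpha\|_\infty\to0$. We have proved the following.

**Theorem 2.** *Every linear process satisfies*

$$b_{\rm G}(S)\le b_\mu\le b_{\rm G}(S)+\Lambda.$$

*If $b_{\rm G}(S)<\infty$, the first inequality is an equality if and only if $U$ is Gaussian or $c$ has only one non-zero entry. For every fixed $S$ and every fixed innovation law, the supremum of $b_\mu$ over filters with $|C|^2=S$ is exactly $b_{\rm G}(S)+\Lambda$.*

For example, Laplace innovations have $\Lambda=\frac12\log(2e/\pi)$, so (1) is correct to within $0.28$ nats for every filter.

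## III. Autoregressive examples

Let $X_t=U_t+\sum_{k=1}^N\psi_kX_{t-k}$, and put $a_0=1$ and $a_k=-\psi_k$. We assume that $A(z)=\sum_ka_kz^k$ is *stable*, meaning that it has no zero in the closed unit disk. Then $\langle\log S\rangle=0$, and (7) becomes

$$b_\mu=b_{\rm AR}(A):=I\big(U_0;(U_k-a_kU_0)_{1\le k\le N}\big). \tag{9}$$

This is unchanged by affine transformations of $U$, so in the next two subsections we do not standardise the innovations.

### A. Uniform innovations

Let $U$ be uniform on $[0,1]$. Given $W$, the variable $T$ in (6) is uniform on an interval of length $L\le1/m$, where $m=\|a\|_\infty$. Thus $b_\mu=-\mathbb E\log L$.

For $0\le t\le1/m$, compute the probability that every $U_k+ta_k$ lies in $[0,1]$, first directly and then conditionally on $W$. This gives $\prod_k(1-t|a_k|)=\mathbb E(1-t/L)_+$. Since $\int_0^{1/m}\min(t/L,1)\,dt/t=1-\log(mL)$, we find

$$b_\mu=\log m-1+\int_0^{1/m}\Big(1-\prod_{k=0}^N(1-t|a_k|)\Big)\frac{dt}{t}.$$

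The integrand is a polynomial. For AR(1) the result is $|\psi_1|/2$, compared with $\frac12\log(1+\psi_1^2)$ in the Gaussian case.

### B. Exponential innovations

Let $U$ be standard exponential, and let $A_+$ and $A_-$ be the sums of the positive and negative parts of the $a_k$. The integral in (7) is $\int_{-E_+}^{E_-}e^{-t(A_+-A_-)}dt$, where $E_\pm=\min_{\pm a_k>0}U_k/|a_k|$ and an empty minimum is infinite.

The two minima are independent exponential variables with rates $A_\pm$. So $r(a)$ is unchanged if $a$ is replaced by the two-term vector $(A_+,-A_-)$. Evaluating that case through (6) gives

$$b_\mu=H(A_+U_0+A_-U_1)-1.$$

In particular, if every $\psi_k\le0$, then $b_\mu=\log(1+\sum_k|\psi_k|)$.

### C. Duality with the multi-information rate

By (4), the moving average with polynomial $A$ has multi-information rate

$$\rho_{\rm MA}(A):=H\Big(\sum_ka_kU_k\Big)-H(U).$$

For Gaussian innovations, both this and (9) equal $\log\|a\|$, which is the duality of [2].

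Suppose only that $b_{\rm AR}(A)\le\rho_{\rm MA}(A)$ for every stable $A$ with $A(0)=1$. Applying this to $A(\theta z)$ and letting $\theta\uparrow1$, we see from (F1) that it also holds when $A$ has no zero in the *open* disk. The choice $A=1+z$ gives

$$H(U_0-U_1)\le H(U_0+U_1). \tag{10}$$

For $n$ a power of two, the Rudin–Shapiro polynomial $P_n$ has degree $n-1$, coefficients $\pm1$, and modulus at most $\sqrt{2n}$ on the unit disk [17]. Fix $0<\epsilon<1$ and take

$$A_n(z)=(1-z)\Big(1+\frac{\epsilon}{\sqrt{2n}}\,z^2P_n(z^2)\Big).$$

This has no zero in the open disk. Its coefficients are $1,-1,\epsilon e_2,\dots,\epsilon e_{2n+1}$, where $e_k=\pm(2n)^{-1/2}$. The central limit theorem and (F1) give

$$\limsup_n\rho_{\rm MA}(A_n)\le H(U_0-U_1+\epsilon Z)-H(U).$$

The observations in (9) determine $U_0+U_1$ and $\Phi_n=\sum_{k\ge2}e_k\phi(U_k-\epsilon e_kU_0)$, for any test function $\phi$. Taylor expansion and the law of large numbers give $\Phi_n=\sum_{k\ge2}e_k\phi(U_k)-\epsilon\kappa U_0+o_P(1)$. Hence $(U_0,U_1,\Phi_n)$ converges in law to $(U_0,U_1,Z-\epsilon\kappa U_0)$. By data processing and (F1),

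$$\liminf_nb_{\rm AR}(A_n)\ge H(U_0+U_1)-H(U)+I(U_0;Z-\epsilon\kappa U_0\mid U_0+U_1).$$

Combining these two limits with (10), we obtain

$$I(U_0;Z-\epsilon\kappa U_0\mid U_0+U_1)\le H(U_0-U_1+\epsilon Z)-H(U_0-U_1). \tag{11}$$

The left side is at least $\log(\epsilon\kappa)+H(U_0\mid U_0+U_1)-H(Z)$, and $H(U_0\mid U_0+U_1)=2H(U)-H(U_0+U_1)$ is finite. So $\kappa$ is bounded over all test functions, and $J<\infty$.

Now divide (11) by $\epsilon^2/2$ and let $\epsilon\to0$. By (F3), (F5) and Fatou's lemma,

$$\kappa^2\,\mathbb E\operatorname{Var}(U_0\mid U_0+U_1)\le J(U_0-U_1).$$

Exchangeability gives $\mathbb E[U_0\mid U_0+U_1]=(U_0+U_1)/2$, so the mean conditional variance is $1/2$. By (F4), $J/2\le J(U_0-U_1)$. This is the equality case of (F3), so $U$ is Gaussian.

**Theorem 3.** *The identity $b_{\rm AR}(A)=\rho_{\rm MA}(A)$ holds for all stable $A$ with $A(0)=1$ if and only if $U$ is Gaussian. For every other innovation law, some such $A$ has $b_{\rm AR}(A)>\rho_{\rm MA}(A)$.*

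## IV. Processes with rough innovations

If $J=\infty$, as for uniform and exponential innovations, Theorem 2 leaves open whether a given process has finite PIR. We now settle this for all innovation laws of Section II.

Assume that $1/S$ is integrable. Let $V$ be uniform on $[0,1]$ and independent of the innovations, and define

$$\Psi(s)=H(U+sV)-H(U)=I(V;U+sV),\qquad\Sigma=\sum_{k\in\mathbb Z}\Psi(\alpha_k).$$

The closest earlier results concern translates of product measures. Kakutani [18] decided their singularity by a series of Hellinger distances, and Shepp [19] identified the role of finite Fisher information for square-summable translations. The series $\Sigma$ will play a corresponding role for mutual information. Besides Hellinger distances, we must control rare, large values of the likelihood ratios.

### A. Erasure entropy rate

Put $Y_k=U_k+\alpha_kV$ and $\xi=\alpha\cdot U$. Then $\alpha\cdot Y=\xi+V$, and the variables $Y_k-\alpha_k(\xi+V)=U_k-\alpha_k\xi$ generate $\mathcal F_\alpha$. So observing $Y$ is equivalent to observing $\xi+V$ and $\mathcal F_\alpha$. Since $V$ is independent of the innovations,

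$$I(V;Y)=I(V;\xi+V\mid\mathcal F_\alpha)=H(\xi+V\mid\mathcal F_\alpha)-r(\alpha).$$

The first term on the right lies between $H(V)=0$ and $\frac12\log(2\pi e\cdot\frac{13}{12})<\frac32$. The identity is therefore valid even when $r(\alpha)=-\infty$, and

$$I(V;Y)-\tfrac32\le-r(\alpha)\le I(V;Y). \tag{12}$$

### B. Information in independent translates

The $Y_k$ are independent given $V$, so $I(V;Y)\le\Sigma$. We now derive a converse.

Fix a finite set $F$ of indices and write $\mathcal I=I(V;Y_F)<\infty$. In this subsection, sums and products over $k$ run over $F$, and $\lesssim$ hides only absolute constants. The normalisation of $\alpha$ is not used.

Let $p_{k,v}(y)=f(y-\alpha_kv)$ and $\bar p_k=\int_0^1p_{k,v}\,dv$. Define

$$\delta(t)=\big\|\sqrt{f(\cdot-t)}-\sqrt f\big\|_{L^2},\qquad d(t)=\Big(\sum_k\delta(\alpha_kt)^2\Big)^{1/2}.$$

Both functions are continuous, even and subadditive, and vanish at zero.

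*Step 1: a Hellinger bound.* We begin with an inequality of the kind used by Haussler and Opper [20]. Let $p_v$ be the density of $Y_F$ given $V=v$, and let $\bar p=\int_0^1p_v\,dv$. The Jensen and Cauchy–Schwarz inequalities give

$$e^{-\mathcal I/2}\le\int\!\!\int_0^1\sqrt{p_v\,\bar p}\;dv\,dy\le\Big(\int\Big(\int_0^1\sqrt{p_v}\,dv\Big)^2dy\Big)^{1/2}.$$

If $V'$ is an independent copy of $V$, it follows that

$$e^{-\mathcal I}\le\mathbb E\prod_k\Big(1-\tfrac12\delta\big(\alpha_k(V-V')\big)^2\Big)\le\mathbb E\,e^{-d(V-V')^2/2}. \tag{13}$$

*Step 2: growth of balls.* This step is in the spirit of Halász's level-set method [21]. Write $|\cdot|$ for Lebesgue measure, and for $v\in[0,1]$ put

$$B(v,R)=\{w\in[0,1]:d(w-v)<R\},\qquad m(u)=\big|\{t\in[0,\tfrac12]:d(t)<u\}\big|.$$

For every $w\in[0,1]$,

$$m(u)\le|B(w,u)|\le2m(2u). \tag{14}$$

The first inequality holds because one of the intervals $w\pm[0,\frac12]$ lies in $[0,1]$. For the second, let $E$ be the intersection of $B(w,u)$ with either half of $[0,1]$. If $x\in E$, then $(E\cap[x,1])-x$ lies in the set defining $m(2u)$. Letting $x\to\inf E$ gives $|E|\le m(2u)$.

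Suppose that $R>0$ and $B(v,R)\ne[0,1]$, and write $\beta=|B(v,R)|$. Let $0<u\le R$. For each integer $i\ge0$ with $(2i+1)u\le R$, the intermediate value theorem provides $w_i\in[0,1]$ with $d(w_i-v)=2iu$. There are at least $R/(3u)$ such integers. By subadditivity, the balls $B(w_i,u)$ are disjoint and contained in $B(v,R)$. Thus (14) gives $m(u)\le3\beta u/R$, and a second use of (14) gives

$$\mathbb P\big(d(V-V')<u\big)\le12\beta u/R\qquad(0<u\le R/2).$$

Substituting into (13),

$$e^{-\mathcal I}\le\int_0^\infty ue^{-u^2/2}\,\mathbb P\big(d(V-V')<u\big)\,du\le\frac{16\beta}{R}+e^{-R^2/8}.$$

One of the last two terms is at least $e^{-\mathcal I}/2$. Consequently,

$$R^2\lesssim|B(v,R)|^2e^{2\mathcal I}+1+\mathcal I\qquad\text{whenever }B(v,R)\ne[0,1]. \tag{15}$$

Let $d_*=\max_{[0,1]}d$. If $d_*>0$ we may take $v=0$ and $R=d_*$, so in all cases

$$d_*^2\lesssim e^{2\mathcal I}. \tag{16}$$

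*Step 3: the number of large likelihood ratios.* Let $\iota_k=\log\big(p_{k,V}(Y_k)/\bar p_k(Y_k)\big)$, so that $\Psi(\alpha_k)=\mathbb E\iota_k$. Fix $M\ge2$ and $v\in[0,1]$, and put

$$E_k=\{y:p_{k,v}(y)>e^M\bar p_k(y)\},\qquad g(w)=\sum_k\int_{E_k}p_{k,w},\qquad q=q(M,v)=g(v).$$

Thus $q(M,v)$ is the expected number of indices with $\iota_k>M$, given $V=v$.

The definition of $E_k$ gives $\int_0^1g\le e^{-M}q$. The triangle inequality in $\bigoplus_kL^2(E_k)$ gives $d(w-v)\ge\sqrt q-\sqrt{g(w)}$. If $q>0$, every $w\in B(v,\sqrt q/2)$ therefore has $g(w)>q/4$. By Markov's inequality, this ball has measure at most $4e^{-M}<1$. Now (15) yields

$$q(M,v)\lesssim e^{2\mathcal I-2M}+1+\mathcal I\qquad(M\ge2,\ 0\le v\le1). \tag{17}$$

*Step 4: small and moderate ratios.* With $x=p_{k,v}(y)/\bar p_k(y)$, we have

$$\Psi(\alpha_k)=\int_0^1\!\!\int(x\log x-x+1)\,\bar p_k(y)\,dy\,dv.$$

For $x\le e^2$ the bracket is at most $(x-1)^2\le14(\sqrt x-1)^2$. For $x>e^2$ it is at most $x\log x$. Convexity of squared Hellinger distance gives

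$$\sum_k\big\|\sqrt{p_{k,v}}-\sqrt{\bar p_k}\big\|_{L^2}^2\le\int_0^1d(v-w)^2\,dw\le d_*^2.$$

Hence

$$\sum_k\Psi(\alpha_k)\le14d_*^2+\sum_k\mathbb E[\iota_k;\iota_k>2]. \tag{18}$$

Set $M_0=\mathcal I+2$ and $\bar q(M)=\sum_k\mathbb P(\iota_k>M)=\int_0^1q(M,v)\,dv$. By (17),

$$\sum_k\mathbb E[\iota_k;2<\iota_k\le M_0]\le2\bar q(2)+\int_2^{M_0}\bar q(M)\,dM\lesssim e^{2\mathcal I}+(1+\mathcal I)^2. \tag{19}$$

*Step 5: the largest ratios.* Put $\zeta_k=\iota_k\mathbf 1\{\iota_k>M_0\}$ and $q_*=\sup_vq(M_0,v)$. By (17), $q_*\lesssim1+\mathcal I$. Few of the $\zeta_k$ are non-zero, so their sum can be compared with their maximum, as in inequalities of Hoffmann-Jørgensen type [22].

Let $N_k$ be the number of indices $l\ne k$ with $\zeta_l>0$. A maximum is at least the average of the non-zero terms, so $\max_k\zeta_k\ge\sum_k\zeta_k/(1+N_k)$. Given $V$, the variable $N_k$ is independent of $\zeta_k$ and has mean at most $q_*$. Jensen's inequality gives

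$$\sum_k\mathbb E\zeta_k\le(1+q_*)\,\mathbb E\max_k\zeta_k.$$

Regard $\max_k\zeta_k$ as a function of $(V,Y_F)$, and let $\mathbb E_0$ denote expectation under the product of the laws of $V$ and $Y_F$. Then

$$\mathbb E_0\,e^{\max_k\zeta_k}\le1+\sum_k\mathbb E_0[e^{\iota_k};\iota_k>M_0]=1+\bar q(M_0)\le1+q_*.$$

The variational inequality for relative entropy states that $\mathbb E\chi\le\mathcal I+\log\mathbb E_0e^{\chi}$ for every non-negative function $\chi$ of $(V,Y_F)$. Taking $\chi=\max_k\zeta_k$, we obtain

$$\sum_k\mathbb E\zeta_k\le(1+q_*)\big(\mathcal I+\log(1+q_*)\big)\lesssim(1+\mathcal I)^2. \tag{20}$$

Since $(1+\mathcal I)^2\le e^{2\mathcal I}$, the estimates (16) and (18)–(20) give $1+\sum_{k\in F}\Psi(\alpha_k)\lesssim e^{2\mathcal I}$. Letting $F$ increase to $\mathbb Z$, we conclude that

$$1+\Sigma\lesssim e^{2I(V;Y)}. \tag{21}$$

### C. Predictive information rate

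Combining (5), (12), (21) and $I(V;Y)\le\Sigma$ gives our principal result.

**Theorem 4.** *There is an absolute constant $K$, independent of the filter and the innovation law, such that every linear process with $1/S$ integrable satisfies*

$$\tfrac12\log(1+\Sigma)-K\;\le\;b_\mu-b_{\rm G}(S)-H(U)\;\le\;\Sigma. \tag{22}$$

*In particular, a linear process with $\log S$ integrable has finite PIR if and only if $1/S$ is integrable and*

$$\sum_{k\in\mathbb Z}\big[H(U+\alpha_kV)-H(U)\big]<\infty.$$

Both sides of (22) are attained to within an absolute constant at arbitrarily large values of $\Sigma$. For a one-term filter, $I(V;Y)=\Sigma$, so by (12) the upper bound is attained to within $3/2$. Here $\Sigma\ge-H(U)$ can be as large as we like.

For the lower bound, (13) with a single index gives

$$\Psi(s)\ge\tfrac12\,\mathbb E\,\delta\big(s(V-V')\big)^2. \tag{23}$$

Plancherel's theorem and Fatou's lemma give $\liminf_{t\to0}\delta(t)^2/t^2\ge J/4$, also when $J=\infty$. Since $\mathbb E(V-V')^2=1/6$, another use of Fatou's lemma gives

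$$\liminf_{s\to0}\Psi(s)/s^2\ge J/48. \tag{24}$$

Take a law with $J$ finite but large, and let $\|\alpha\|_\infty\to0$. Then $\liminf\Sigma\ge J/48$, while by Theorem 2 the middle term of (22) is at most $\frac12\log(J/2\pi e)$.

### D. Dependence on the phase

Suppose $J=\infty$, and fix $S$ with $1/S$ integrable. The normalised inverses of the filters with spectrum $S$ form the closed set

$$\mathcal A=\big\{\alpha\in\ell^2(\mathbb Z;\mathbb R):|\hat\alpha|^2=S^{-1}/\langle S^{-1}\rangle\big\}.$$

By (F1) and Fatou's lemma, $\Sigma$ is lower semicontinuous on $\mathcal A$. So each set $\{\Sigma>M\}$ is open. We show that it is also dense.

Given $\alpha\in\mathcal A$, multiply $\hat\alpha$ by $e^{-i\lambda\sin\omega}$ on $[-\epsilon,\epsilon]$ and leave it unchanged elsewhere. Write the result as $\alpha^\lambda=u+v^\lambda\in\mathcal A$, where $v^\lambda$ is the part with frequencies in $[-\epsilon,\epsilon]$. Neither $u$ nor $\eta=\|v^\lambda\|>0$ depends on $\lambda$. We have $\|\alpha^\lambda-\alpha\|\le2\eta$, and $\eta\to0$ as $\epsilon\to0$. By (8), $\|v^\lambda\|_\infty\to0$ as $\lambda\to\infty$.

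Given $s_0>0$, choose a finite set outside which $u$ has norm less than $\min(\eta/4,s_0/2)$. For large $\lambda$, the part of $\alpha^\lambda$ outside this set has norm at least $\eta/2$ and entries of modulus at most $s_0$. Hence

$$\Sigma(\alpha^\lambda)\ge\frac{\eta^2}{4}\inf_{0<|s|\le s_0}\frac{\Psi(s)}{s^2}.$$

By (24), this exceeds $M$ when $s_0$ is small. Baire's theorem now shows that $\Sigma=\infty$ on a dense $G_\delta$ subset of $\mathcal A$. With Theorems 1, 2 and 4, we obtain a dichotomy.

**Corollary 5.** *If $J<\infty$, then $b_\mu$ is finite exactly when $b_{\rm G}(S)$ is finite. If $J=\infty$, then for every spectral density $S$ with $\log S$ integrable, some filter with $|C|^2=S$ has $b_\mu=\infty$.*

## V. Moving-average examples

For standardised uniform innovations, $U+sV$ has a trapezoidal density, and direct integration gives $\Psi(s)=|s|/(4\sqrt3)$ for $|s|\le1$. So the PIR is finite exactly when the inverse filter exists and lies in $\ell^1$.

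Next let $U$ have the gamma density $u^{\nu-1}e^{-u}/\Gamma(\nu)$ with $0<\nu<2$. Standardising only rescales the argument of $\Psi$. Since $\delta(t)^2\ge\mathbb P(U<|t|)$, inequality (23) bounds $\Psi(s)$ below by a positive multiple of $|s|^\nu$ near zero.

For an upper bound, use $f$ as a reference density for $U+sV$. For $s>0$ this gives $\Psi(s)\le\int_0^1D(sv)\,dv$, where

$$D(t)=\mathbb E\log\frac{f(U)}{f(U+t)}=t-(\nu-1)\,\mathbb E\log(1+t/U).$$

For $\nu=1$ we have $D(t)=t$. For $\nu<1$, substituting $u=tx$ and discarding $e^{-u}$ shows that the expectation is $O(t^\nu)$. For $1<\nu<2$, the identity $(\nu-1)\mathbb EU^{-1}=1$ gives $D(t)=(\nu-1)\mathbb E[t/U-\log(1+t/U)]$, which is $O(t^\nu)$ by the same substitution. As $\Psi$ is even, $\Psi(s)\asymp|s|^\nu$ near zero. When $1/S$ is integrable, Theorem 4 therefore gives

$$b_\mu<\infty\iff\sum_k|a_k|^\nu<\infty.$$

Two moving averages of infinite order show how far this departs from the Gaussian criterion.

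The fractional difference $C=(1-e^{-i\omega})^\theta$, with $0<\theta<\frac12$, has $a_k\sim k^{\theta-1}/\Gamma(\theta)$, so $b_{\rm G}(S)$ is finite. With gamma innovations of shape $\nu<2$, its PIR is finite exactly when $\theta<1-1/\nu$. With uniform or exponential innovations it is infinite for every such $\theta$.

The Hilbert transformer $C=i\operatorname{sgn}\omega$ has $S=1$, so its output is uncorrelated and $b_{\rm G}(S)=0$. Its inverse coefficients have modulus $2/(\pi|k|)$ for odd $k$. With uniform innovations, this white process has infinite PIR.

## VI. Discussion and conclusions

The Gaussian expression (1) is the minimum PIR among the linear processes considered here with a given spectrum. The excess over it depends only on the innovation law and the normalised inverse filter, and its supremum is $\Lambda$. When the Fisher information is infinite, the spectrum does not determine whether the PIR is finite, but the series in Theorem 4 does. The duality under inversion of the filter holds for all stable polynomials only in the Gaussian case.

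Abdallah and Plumbley attributed divergent information rates to observations of unlimited precision [2]. The examples of Section V exhibit a mechanism for this that needs no spectral zero. A sharp edge in the innovation density lets a distant observation occasionally constrain the present value very tightly, and $\Sigma$ measures the accumulated effect.

Some assumption on the innovations is needed. With binary innovations, an autoregressive process has $b_\mu\le\log2$, whereas (1) can be larger. We have not treated innovations of entropy $-\infty$ or of infinite variance. Nor have we found the best constant $K$ in (22), or the infimum of the PIR when both the spectrum and a non-Gaussian law are fixed.

## References

[1] S. A. Abdallah and M. D. Plumbley, Information dynamics: patterns of expectation and surprise in the perception of music, *Connection Science* 21 (2009).

[2] S. A. Abdallah and M. D. Plumbley, Predictive information rate in discrete-time Gaussian processes, arXiv:1206.0304 (2012).

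[3] A. N. Kolmogorov, Stationary sequences in Hilbert space, *Bull. Moscow State Univ. Math.* 2 (1941).

[4] S. Verdú and T. Weissman, Erasure entropy, *Proc. IEEE Int. Symp. Inf. Theory* (2006).

[5] M. S. Pinsker, *Information and Information Stability of Random Variables and Processes*, Holden-Day (1964).

[6] A. J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, *Inform. Control* 2 (1959); N. M. Blachman, The convolution inequality for entropy powers, *IEEE Trans. Inf. Theory* 11 (1965); E. A. Carlen and A. Soffer, Entropy production by block variable summation and central limit theorems, *Commun. Math. Phys.* 140 (1991).

[7] P. J. Huber, *Robust Statistics*, Wiley (1981), Chapter 4.

[8] D. Guo, S. Shamai and S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, *IEEE Trans. Inf. Theory* 51 (2005).

[9] C. E. Shannon, A mathematical theory of communication, *Bell Syst. Tech. J.* 27 (1948).

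[10] M. Kanter, Lower bounds for nonlinear prediction error in moving average processes, *Ann. Probab.* 7 (1979), 128–138; L. A. Shepp, D. Slepian and A. D. Wyner, On prediction of moving-average processes, *Bell Syst. Tech. J.* 59 (1980).

[11] M. S. Derpich, M. Müller and J. Østergaard, The entropy gain of linear systems and some of its implications, *Entropy* 23 (2021), 947.

[12] E. J. G. Pitman, The estimation of the location and scale parameters of a continuous population of any given form, *Biometrika* 30 (1939).

[13] R. Zamir and M. Feder, A generalization of the entropy power inequality with applications, *IEEE Trans. Inf. Theory* 39 (1993).

[14] A. M. Kagan, T. Yu, A. Barron and M. Madiman, Contribution to the theory of Pitman estimators, arXiv:1302.3238 (2013).

[15] S. Yu. Efroimovich, Information contained in a sequence of observations, *Probl. Inf. Transm.* 15 (1979); see also E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade, arXiv:1902.08582 (2019).

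[16] B. S. Clarke and A. R. Barron, Information-theoretic asymptotics of Bayes methods, *IEEE Trans. Inf. Theory* 36 (1990).

[17] W. Rudin, Some theorems on Fourier coefficients, *Proc. Amer. Math. Soc.* 10 (1959).

[18] S. Kakutani, On equivalence of infinite product measures, *Ann. of Math.* 49 (1948).

[19] L. A. Shepp, Distinguishing a sequence of random variables from a translate of itself, *Ann. Math. Statist.* 36 (1965).

[20] D. Haussler and M. Opper, Mutual information, metric entropy and cumulative relative entropy risk, *Ann. Statist.* 25 (1997).

[21] G. Halász, Estimates for the concentration function of combinatorial number theory and probability, *Period. Math. Hungar.* 8 (1977).

[22] J. Hoffmann-Jørgensen, Sums of independent Banach space valued random variables, *Studia Math.* 52 (1974).
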